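# Local Superlinear Convergence of Corrected BFGS and DFP Methods for Mathematical Programs with Complementarity Constraints and Indefinite Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Ralph proved that piecewise sequential quadratic programming with the BFGS or DFP update converges locally and Q-superlinearly if all branches share a unique multiplier, the Hessian of the Lagrangean is positive definite, and the initial matrix is close to that Hessian. We weaken all three hypotheses. The piecewise second-order sufficient condition replaces positive definiteness, the initial matrix may be any positive definite matrix, and only the multipliers of nonaffine constraints must be unique and common to the branches. We assume a Dini continuity condition on the Hessian. The subproblems keep their form and remain strictly convex. Their matrices come from an augmented secant update in the convex Broyden class and a safeguarded rank-one correction. From all starting points close enough to the solution, convergence is Q-superlinear and $k$ iterations multiply the error by at most $(K/k)^{k/2}$. The neighbourhood and $K$ depend on the initial matrix.

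**Key Words.** MPEC, MPCC, complementarity constraints, piecewise sequential quadratic programming, BFGS, DFP, second-order sufficient condition, superlinear convergence.

## 1 Introduction

A mathematical program with complementarity constraints (MPCC) is a problem of the form

$$\begin{array}{ll} \min & f(x,y) \\ \text{subject to} & g(x,y)\ge 0, \\ & 0 \le F(x,y) \ \perp \ y \ge 0. \end{array} \tag{1}$$

Here $f$, $g$ and $F$ are $C^2$ maps from $\Re^{n+m}$ to $\Re$, $\Re^l$ and $\Re^m$. The case $m=0$ is an ordinary nonlinear program (NLP).

The feasible set of (1) is a finite union of NLP feasible sets, called branches. Piecewise sequential quadratic programming (PSQP) [16, 19] selects a branch at each iterate and takes one SQP step on it. Jiang and Ralph [13] introduced the quasi-Newton version, QN-PSQP, which uses first derivatives only and solves one strictly convex quadratic program per iteration. Their main result [13, Proposition 6.2] gives local Q-superlinear convergence with the BFGS and DFP updates when

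- (a) each branch has a unique multiplier, and it is the same for all branches (MPCC-SMFCQ);
- (b) the Hessian $H$ of the Lagrangean at the solution is positive definite;
- (c) the initial matrix is close to $H$.

They also show that (a) is unnecessary when all constraints are affine. PSQP with exact Hessians needs much less than (b). It needs only the piecewise second-order sufficient condition (piecewise SOSC), which asks for positivity of $H$ on the critical cone of each branch.

The same gap is present for NLP. Bonnans [1] proved superlinear convergence under the SOSC and uniqueness of the multiplier, both for exact Hessians and for updates such as PSB started near $H$. The subproblems may then be nonconvex. Fernández, Izmailov and Solodov [7] and Sarabi [22] characterized primal superlinear convergence under the SOSC by a Dennis–Moré condition, taking convergence of the iterates as a hypothesis. For MPCC, Nurkanović [17] analyses SQP with complementarity constraints kept in the subproblem, assuming bounds on the error in the Hessian approximation.

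There are two classical ways to keep positive definite matrices when $H$ is indefinite. Powell's damped update [18] has an R-superlinear rate under hypotheses that include convergence of the iterates. Augmented Lagrangean updates, developed by Han [10], Tapia [23] and Byrd, Tapia and Zhang [3], have a Q-superlinear rate. They use positivity of $H$ on a subspace containing the critical cone, which the SOSC does not provide when strict complementarity fails.

Other approaches change the subproblem. One can turn the estimated active constraints into equations, as in [12], or stabilize the subproblem, as in the quasi-Newton method of Fernández [6] and the second-derivative method of Gill, Kungurtsev and Robinson [8]. The stabilized methods need no constraint qualification and are more general than ours in that respect.

Our purpose is to close the gap within QN-PSQP itself, changing only the choice of the matrices. The main result is Proposition 6.1. It assumes the piecewise SOSC, a Dini condition on the Hessian, and a weakening of (a) that concerns only the nonaffine constraints. For every positive definite initial matrix, every sufficiently large value of a parameter $\rho$, and every starting point close enough to the solution $z^*$, it gives

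$$\sum_{k}\frac{\|z^{k+1}-z^*\|^2}{\|z^k-z^*\|^2}\le K,\qquad \|z^k-z^*\|\le \Big(\frac Kk\Big)^{k/2}\|z^0-z^*\|\quad(k\ge1). \tag{2}$$

The branches may be chosen freely. Proposition 7.1 removes the need to know $\rho$. If $H$ is positive definite, (2) also holds for the unmodified BFGS and DFP updates, so (c) can simply be deleted from the result of [13]. To our knowledge Proposition 6.1 is new even for NLP. Rates of the form (2) were obtained for unconstrained problems by Rodomanov and Nesterov [21] and Jin and Mokhtari [14]. Related global rates for convex problems with linear equality constraints are due to Jin and Yu [15].

The proof has two main ideas. First, we add curvature along the active constraints in every direction except that of the current slack. The SOSC makes this matrix positive definite, and leaving out the slack direction preserves the superlinear step. Second, when the same rank-one subtraction is applied to a quasi-Newton matrix, it may have to be truncated to preserve positive definiteness. We feed the truncated amount back into the quasi-Newton matrix and show that this never increases its error, suitably measured.

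Section 2 states the assumptions, and Section 3 estimates one SQP step. Section 4 constructs the positive definite models. The method is given in Section 5 and analysed in Section 6. Section 7 treats the choice of $\rho$, and Section 8 treats linear complementarity constraints. Two technical proofs are in the Appendix.

We use the Euclidean norm and the induced matrix norm. The identity matrix is $I$, and $M\preceq M'$ means that $M'-M$ is positive semidefinite. For $\kappa\ge1$, $\mathcal S(\kappa)$ is the set of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. For an index set $S$, $v_S$ is the vector $v$ with its components outside $S$ replaced by zeros, and the same notation applies to the rows of a matrix. We put $\hat v=v/\|v\|$ for a vector $v\neq0$, and $\hat 0=0$.

## 2 Preliminaries

### 2.1 Branches of the feasible set

Write $z=(x,y)$, $p=l+2m$, and

$$c(z)=(g(z),F(z),y)\in\Re^p,\qquad L(z,\lambda)=f(z)-\lambda^Tc(z).$$

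Let $\mathcal A(z)$ be the set of partitions $b=(\mathcal J,\mathcal K)$ of $\{1,\dots,m\}$ such that $F_i(z)\le y_i$ on $\mathcal J$ and $F_i(z)\ge y_i$ on $\mathcal K$. Let $E_b\subset\{1,\dots,p\}$ index the components $F_i$, $i\in\mathcal J$, and $y_i$, $i\in\mathcal K$, of $c$. Define the mutually dual cones

$$Q_b=\{s\ge0: s_i=0,\ i\in E_b\},\qquad Q_b^*=\{\lambda:\lambda_i\ge0,\ i\notin E_b\}.$$

The branch $b$ is the set $\{z:c(z)\in Q_b\}$. Equality constraints can be included throughout by appending them to $c$ and putting their indices in every $E_b$.

Fix a feasible point $z^*$. By continuity, $\mathcal A(z)\subset\mathcal A(z^*)$ for $z$ near $z^*$, and all neighbourhoods below are taken this small. Put

$$\mathcal I=\{i:c_i(z^*)=0\},\qquad A=c'(z^*)_{\mathcal I}.$$

Note that $E_b\subset\mathcal I$ for $b\in\mathcal A(z^*)$.

### 2.2 Stationarity and multipliers

The set of KKT multipliers of the branch $b\in\mathcal A(z^*)$ is

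$$\Lambda_b=\{\lambda\in Q_b^*:\ \lambda=\lambda_{\mathcal I},\ \nabla_zL(z^*,\lambda)=0\}.$$

The point $z^*$ is B-stationary if every $\Lambda_b$ is nonempty. Let $\mathcal N$ be the set of indices $i$ for which $c_i$ is not affine.

**Assumption 1** The point $z^*$ is B-stationary, and $\lambda_{\mathcal N}$ has the same value, denoted $\lambda^*_{\mathcal N}$, for all $\lambda\in\bigcup_{b\in\mathcal A(z^*)}\Lambda_b$.

For a single branch this is uniqueness of the multiplier when the affine constraints are kept as an abstract polyhedral set, as in [22]. Assumption 1 holds under the MPCC-SMFCQ, and at every B-stationary point if $c$ is affine. It also covers other cases, such as the origin in

$$\min\ x_1^2-x_2+x_3+y^2\quad\text{subject to}\quad x_2\le x_1,\ \ x_2\le y,\ \ x_3\ge x_4^2,\ \ 0\le x_1\perp y\ge0 .$$

The multipliers of the three ordinary inequalities are $(1,0,1)$ on one branch and $(0,1,1)$ on the other. Thus there is no common multiplier, although Assumption 1 holds.

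For each $b\in\mathcal A(z^*)$ we fix one $\lambda^b\in\Lambda_b$ and set

$$\mathcal I_b^0=\{i\in\mathcal I\setminus E_b:\lambda_i^b=0\},\qquad V_b=\{v\ge0: v_i=0,\ i\notin\mathcal I_b^0\}.$$

### 2.3 Second-order conditions

Under Assumption 1 the matrix $H(z)=\nabla^2_{zz}L(z,\lambda^b)$ does not depend on $b$. Put $H=H(z^*)$. The critical cone of the branch $b$ is

$$\mathcal C_b=\{h: Ah\in Q_b,\ \nabla f(z^*)^Th=0\}.$$

**Assumption 2** (piecewise SOSC) $h^THh>0$ for all nonzero $h\in\mathcal C_b$ and all $b\in\mathcal A(z^*)$.

Define the nondecreasing function

$$\omega(\delta)=\sqrt\delta+\max\{\|H(z)-H\|:\|z-z^*\|\le\delta\}.$$

**Assumption 3** (Dini condition) $\sum_{j\ge0}\omega(2^{-j})<\infty$.

Assumption 3 holds if the second derivatives of the data are Hölder continuous. Although [13] states only that the data are $C^2$, its proof uses an estimate [13, Lemma 6.1] that implies $\|H(z)-H\|=O(\|z-z^*\|)$. That is stronger than Assumption 3.

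## 3 The SQP Step on a Branch

Given $z$, a branch $b$ and a positive definite matrix $B$, the subproblem of QN-PSQP is

$$\min_d\ \nabla f(z)^Td+\tfrac12d^TBd\quad\text{subject to}\quad c(z)+c'(z)d\in Q_b. \tag{3}$$

Its solution $d$, slack $s=c(z)+c'(z)d$ and multipliers $\lambda^+$ are characterized by

$$\nabla_zL(z,\lambda^+)+Bd=0,\qquad s\in Q_b,\quad\lambda^+\in Q_b^*,\quad \lambda_i^+s_i=0\ \ \forall i. \tag{4}$$

We write $e=z-z^*$ and $e^+=e+d$. Constants $C$, and those implicit in $O(\cdot)$, may depend on the problem, on $\kappa$ and later on $\rho$. They do not depend on $z$, $b$, $B\in\mathcal S(\kappa)$, the choice of $\lambda^+$, or the iteration index.

The first lemma needs no second-order condition. Its proof is in the Appendix.

**Lemma 3.1** *Let Assumption 1 hold and let $\kappa\ge1$. There exist $\varepsilon,C>0$ such that, if $\|e\|\le\varepsilon$, $b\in\mathcal A(z^*)$ and $B\in\mathcal S(\kappa)$, then (3) has a unique solution $d$, and for every multiplier $\lambda^+$:*

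*(i) $\|d\|+\operatorname{dist}(\lambda^+,\Lambda_b)\le C\|e\|$, and hence $\|\lambda^+_{\mathcal N}-\lambda^*_{\mathcal N}\|\le C\|e\|$;*

*(ii) $s_{\mathcal I}\in V_b$;*

*(iii) $|(e^+)^T(He+Bd)|\le \omega(\|e\|)\,\|e\|\,\|e^+\|+C\|e\|^3$.*

Part (i) and Taylor's theorem give

$$Ae=c(z)_{\mathcal I}+O(\|e\|^2),\qquad Ae^+=s_{\mathcal I}+O(\|e\|^2). \tag{5}$$

Under the SOSC the length of the step also bounds the error.

**Lemma 3.2** *If Assumption 2 holds as well, then $\varepsilon$ and $C$ in Lemma 3.1 can be chosen so that $\|e\|\le C\|d\|$.*

**Proof.** Otherwise there are a branch $b$, matrices in $\mathcal S(\kappa)$ and nonzero errors $e^j\to0$ whose steps satisfy $d^j=o(\|e^j\|)$. We may assume that $e^j/\|e^j\|\to h$. By (5) and Lemma 3.1(ii), $Ah\in V_b$. Hence $\nabla f(z^*)^Th=(\lambda^b)^TAh=0$ and $h\in\mathcal C_b$. Dividing Lemma 3.1(iii) by $\|e^j\|^2$ and passing to the limit gives $h^THh=0$. This contradicts Assumption 2. □

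## 4 Positive Definite Models and Superlinear Steps

The usual analysis of BFGS and DFP compares the matrices with one fixed positive definite matrix that gives superlinear steps. Under the SOSC there may be no such matrix.

**Example 4.1** Minimize $\frac12z^THz$ over $z\in\Re^5_+$, where $H$ is the circulant matrix with first row $(1.1,-1,1,1,-1)$. The matrix $H-0.1I$ is Horn's copositive matrix [9], so Assumptions 1–3 hold at $z^*=0$. Suppose that a positive semidefinite $B$ gives $z+d=o(\|z\|)$ as $z\to0$ in $\Re^5_+$. By (4), $Hz+Bd\ge0$. Letting $z$ tend to zero along the coordinate axes shows that $B\le H$ entrywise. The circulant matrix $X$ with first row $(1,0.6,0,0,0.6)$ is entrywise nonnegative and positive definite. Hence

$$0\le\operatorname{tr}(BX)\le\operatorname{tr}(HX)=-\tfrac12,$$

which is impossible.

We therefore let the model depend on a slack vector $v\in\Re^p$. For $\rho\ge0$ put

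$$G=H+\rho A^TA,\qquad W(v)=H+\rho A^T(I-\hat v\hat v^T)A=G-\rho(A^T\hat v)(A^T\hat v)^T. \tag{6}$$

The vector $v$ will range over the closed cone

$$V=\bigcup_{b,b'\in\mathcal A(z^*)}\{v\in Q_b:\ v=v_{\mathcal I},\ \lambda_i^{b'}v_i=0\ \forall i\}.$$

Two branch indices appear because the method may change branch between iterations. The next lemma is a uniform version, for a cone, of the classical lemma of Finsler and Debreu [4].

**Lemma 4.1** *Under Assumptions 1 and 2 there exist $\rho_0,\gamma>0$ such that, for all $\rho\ge\rho_0$,*

$$W(v)\succeq\gamma I\qquad\forall v\in V. \tag{7}$$

**Proof.** The matrix $I-\hat v\hat v^T$ is an orthogonal projector, so $W(v)$ is nondecreasing in $\rho$. If the claim fails, there are unit vectors $h^j$ and vectors $v^j\in V$ of norm $0$ or $1$ such that

$$(h^j)^THh^j+j\,\|(I-v^j(v^j)^T)Ah^j\|^2<1/j .$$

A limit point $(h,v)$ satisfies $\|h\|=1$, $v\in V$, $h^THh\le0$ and $Ah=(v^TAh)v$. After changing the sign of $h$ if necessary, $Ah\in V$. Thus $Ah\in Q_b$ and $\nabla f(z^*)^Th=(\lambda^{b'})^TAh=0$ for some $b,b'$. Then $h\in\mathcal C_b$, which contradicts Assumption 2. □

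We call $v$ *compatible* with $(z,b)$ if $v\in V$ and the vector $w=c(z)_{\mathcal I}-v$ satisfies

$$w^Tv=0,\qquad w_i\le0\quad\forall i\in\mathcal I_b^0. \tag{8}$$

One example is the projection of $c(z)$ onto $V_b$. The next result is a Dennis–Moré estimate in which $W(v)$ takes the place of $H$.

**Proposition 4.1** *Let Assumption 1 hold, let $\rho\ge0$ and $\gamma>0$ satisfy (7), and let $\kappa\ge1$. There exist $\varepsilon,C>0$ such that, if $\|e\|\le\varepsilon$, $b\in\mathcal A(z^*)$, $B\in\mathcal S(\kappa)$ and $v$ is compatible with $(z,b)$, then*

$$\|e^+\|\le C\big(\|(B-W(v))d\|+\omega(\|e\|)\|e\|\big).$$

**Proof.** Write $W=W(v)$ and $a=(B-W)d$. By (8), $(I-\hat v\hat v^T)c(z)_{\mathcal I}=w$. Hence $w=O(\|e\|)$, and (5) gives $(W-H)e=\rho A^Tw+O(\|e\|^2)$. Since $d=e^+-e$,

$$We^+=(He+Bd)-a+\rho A^Tw+O(\|e\|^2). \tag{9}$$

Lemma 3.1(ii) and (8) give $w^Ts_{\mathcal I}\le0$, so $w^TAe^+\le C\|e\|^3$ by (5). Take the inner product of (9) with $e^+$, and use (7), Lemma 3.1(iii) and $e^+=O(\|e\|)$. This yields

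$$\gamma\|e^+\|^2\le\big(\|a\|+\omega(\|e\|)\|e\|\big)\|e^+\|+C\|e\|^3 .$$

Therefore $\|e^+\|\le C(\|a\|+\omega(\|e\|)\|e\|+\|e\|^{3/2})$. Finally, $\|e\|^{1/2}\le\omega(\|e\|)$. □

## 5 The Quasi-Newton Method

For a positive definite matrix $M$ and vectors $d,t$ with $t^Td>0$, let

$$\begin{aligned}
U_0(M,d,t)&=M-\frac{Mdd^TM}{d^TMd}+\frac{tt^T}{t^Td} &&\textbf{(BFGS)},\\
U_1(M,d,t)&=\Big(I-\frac{td^T}{t^Td}\Big)M\Big(I-\frac{dt^T}{t^Td}\Big)+\frac{tt^T}{t^Td} &&\textbf{(DFP)}.
\end{aligned}$$

The convex Broyden class consists of the updates $U_\phi=(1-\phi)U_0+\phi U_1$, $\phi\in[0,1]$. All of them are positive definite. In the following method $M_k$ approximates $G$, and $B_k$ approximates $W(v^k)$.

**Algorithm: Corrected QN-PSQP**

**Step 1.** Take $z^0$, a symmetric positive definite matrix $M_0$, and $\rho\ge0$. Set $k=0$.

**Step 2.** Select any $b_k\in\mathcal A(z^k)$.

**Step 3.** If $k=0$, set $A_0=0$ and $u^0=0$. Otherwise set

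$$\tau_k=\|d^{k-1}\|^{1/2},\qquad \mathcal I_k=\{i:c_i(z^k)\le\tau_k\},\qquad A_k=c'(z^k)_{\mathcal I_k},$$

$$v_i^k=\begin{cases}\max\{c_i(z^k),0\}&\text{if } i\in\mathcal I_k\setminus E_{b_k}\text{ and }|\lambda_i^k|\le\tau_k,\\ 0&\text{otherwise,}\end{cases}\qquad u^k=A_k^T\hat v^k .$$

**Step 4.** Set

$$\theta_k=\frac{\rho}{\max\{1,\ (\rho+1/\rho)\,(u^k)^TM_k^{-1}u^k\}},\qquad B_k=M_k-\theta_ku^k(u^k)^T,$$

with $\theta_k=0$ if $\rho=0$.

**Step 5.** Solve (3) with $(z,b,B)=(z^k,b_k,B_k)$. Let $d^k$ be the solution and $\lambda^{k+1}$ any multiplier. Stop if $d^k=0$. Otherwise set $z^{k+1}=z^k+d^k$.

**Step 6.** If $k=0$ and $\rho>0$, set $M_1=M_0$. Otherwise select $\phi_k\in[0,1]$ and set

$$\begin{aligned}
t^k&=\nabla_zL(z^{k+1},\lambda^{k+1})-\nabla_zL(z^k,\lambda^{k+1})+\rho A_k^TA_kd^k,\\
\widetilde M_k&=B_k+\rho u^k(u^k)^T,\qquad M_{k+1}=U_{\phi_k}(\widetilde M_k,d^k,t^k).
\end{aligned}$$

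Increase $k$ by one and return to Step 2.

**Remark 5.1** This is Algorithm QN-PSQP of [13] with a particular choice of $B_k$. For $\rho=0$ it is the ordinary BFGS, DFP or Broyden class method. An iteration costs one evaluation of the data and their first derivatives, and one strictly convex quadratic program. The estimated active set affects only the matrix in (3), never the constraints. The augmentation of $t^k$ follows [23, 3], and the square-root threshold is the identification device of Facchinei, Fischer and Kanzow [5].

**Lemma 5.1** *Let Assumptions 1 and 2 hold and let $\kappa\ge1$. There exists $\varepsilon>0$ such that, if $k\ge1$, $0<\|z^{k-1}-z^*\|\le\varepsilon$ and $B_{k-1}\in\mathcal S(\kappa)$, then $\mathcal I_k=\mathcal I$ and $v^k$ is compatible with $(z^k,b_k)$.*

**Proof.** Lemmas 3.1 and 3.2 give

$$0<\tau_k\le C\sqrt\varepsilon,\qquad \|z^k-z^*\|+\|\lambda^k_{\mathcal N}-\lambda^*_{\mathcal N}\|\le C\tau_k^2 .$$

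For small $\varepsilon$ it follows that $\mathcal I_k=\mathcal I$, and that

$$\text{for } i\in\mathcal N:\qquad |\lambda_i^k|\le\tau_k\iff\lambda_i^*=0. \tag{10}$$

For $i\notin\mathcal N$, the value $c_i(z^k)$ equals the slack $s_i$ of iteration $k-1$. Hence (4) and Lemma 3.1(ii) give

$$\text{for } i\notin\mathcal N:\qquad c_i(z^k)>0\ \Longrightarrow\ \lambda_i^k=\lambda_i^{b_{k-1}}=0. \tag{11}$$

By construction $v^k\in Q_{b_k}$ and $v^k=v^k_{\mathcal I}$. If $v_i^k>0$, then $\lambda_i^{b_{k-1}}=0$ by (10) or (11). Thus $v^k\in V$.

Let $w=c(z^k)_{\mathcal I}-v^k$. Each $v_i^k$ is either $0$ or $c_i(z^k)$, so $w^Tv^k=0$. Now let $i\in\mathcal I^0_{b_k}$. If $c_i(z^k)\le0$, then $w_i\le0$. If $c_i(z^k)>0$, then $|\lambda_i^k|\le\tau_k$ by (10) or (11), and so $w_i=0$. This proves (8). □

When $G$ is positive definite, we measure the error of a positive definite matrix $M$ by

$$\Psi(M)=\operatorname{tr}(G^{-1}M)+\operatorname{tr}(GM^{-1}).$$

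This function is positive and convex, and its sublevel sets are compact sets of positive definite matrices. Trace potentials are classical in quasi-Newton theory; see [20, 2, 21]. The next lemma explains why Step 6 updates $\widetilde M_k$ rather than $M_k$.

**Lemma 5.2** *(i) $M_k/(1+\rho^2)\preceq B_k\preceq M_k$.*

*(ii) If $\rho>0$, $G$ is positive definite and $G\succeq(\rho+1/\rho)u^k(u^k)^T$, then $\Psi(\widetilde M_k)\le\Psi(M_k)$.*

**Proof.** We omit the index $k$ and put $\beta=u^TM^{-1}u$. Part (i) follows from $uu^T\preceq\beta M$ and $0\le\theta\beta\le\rho^2/(1+\rho^2)$.

For (ii), note that $\widetilde M=M+(\rho-\theta)uu^T$. We may therefore assume $\theta<\rho$. Then $u\ne0$ and $1/\beta=\theta+\theta/\rho^2$. Put $M(\alpha)=M+\alpha uu^T$ for $0\le\alpha\le\rho-\theta$. The Sherman–Morrison formula and the hypothesis give

$$\frac1{u^TM(\alpha)^{-1}u}=\frac1\beta+\alpha\le\rho+\frac1\rho\le\frac1{u^TG^{-1}u}.$$

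By the Cauchy–Schwarz inequality,

$$\frac{d}{d\alpha}\Psi(M(\alpha))=u^TG^{-1}u-u^TM(\alpha)^{-1}GM(\alpha)^{-1}u\le u^TG^{-1}u-\frac{(u^TM(\alpha)^{-1}u)^2}{u^TG^{-1}u}\le0 .$$

Integrating over $[0,\rho-\theta]$ proves (ii). □

## 6 Convergence of BFGS and DFP

We need one property of the secant updates. It is a variant of the potential inequalities in [2, 21] and is proved in the Appendix.

**Lemma 6.1** *Let $G$ be positive definite and $\psi>0$. There exist $\eta_0,\sigma,C>0$ such that, if $\Psi(M)\le\psi$, $d\neq0$, $\phi\in[0,1]$ and $\|t-Gd\|\le\eta\|d\|$ with $\eta\le\eta_0$, then $t^Td>0$ and*

$$\Psi(U_\phi(M,d,t))\le\Psi(M)-\sigma\frac{\|(M-G)d\|^2}{\|d\|^2}+C\eta .$$

Write $\delta_k=\|z^k-z^*\|$ and $q_k=\delta_{k+1}/\delta_k$. With an arbitrary initial matrix the errors need not decrease at every step. As in [21], we control them by the arithmetic–geometric mean inequality: for $k\ge1$,

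$$\sum_{j<k}q_j^2\le K\quad\Longrightarrow\quad\delta_k\le(K/k)^{k/2}\delta_0\le \exp(2K)\,2^{-k}\delta_0 . \tag{12}$$

The last inequality holds because $(4K/k)^k\le(4K)^k/k!\le\exp(4K)$.

We can now prove the main result.

**Proposition 6.1** *Let Assumptions 1, 2 and 3 hold. There exists $\bar\rho>0$ with the following property. Let $\rho\ge\bar\rho$; if $H$ is positive definite, $\rho=0$ is also allowed. For every $\kappa_0\ge1$ there exist $\varepsilon,K>0$ and $\kappa\ge1$ such that, if $\|z^0-z^*\|\le\varepsilon$ and $M_0\in\mathcal S(\kappa_0)$, then for all choices of $b_k$, $\lambda^{k+1}$ and $\phi_k$:*

*(i) Corrected QN-PSQP is well defined, every update has $(t^k)^Td^k>0$, and $B_k,M_k\in\mathcal S(\kappa)$;*

*(ii) the iterates satisfy (2).*

*In particular, the method either stops at $z^*$ or converges Q-superlinearly to $z^*$.*

**Proof.** Take $\rho_0,\gamma$ from Lemma 4.1 and put

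$$\bar\rho=\max\{\rho_0,\ 2(\|A\|+1)^2/\gamma\}.$$

If $\rho=0$ and $H$ is positive definite, then $W(v)=H$, and we take $\gamma$ to be the least eigenvalue of $H$ instead. In both cases (7) holds and $G=W(0)$ is positive definite.

Let $\psi=1+\max\{\Psi(M):M\in\mathcal S(\kappa_0)\}$. By Lemma 5.2(i) there is $\kappa$ such that $\Psi(M_k)\le\psi$ implies $M_k,B_k\in\mathcal S(\kappa)$.

*One iteration.* We claim that there are $\varepsilon_1\in(0,1]$, $\sigma_1>0$ and $C_1\ge1$ with the following property. Suppose that iteration $k$ has been reached and

$$0<\delta_j\le\varepsilon_1,\qquad\Psi(M_j)\le\psi\qquad(j\le k). \tag{13}$$

Then $d^k\neq0$, the iteration can be completed, $q_k\le C_1$, and

$$\Psi(M_{k+1})\le\Psi(M_k)-\sigma_1q_k^2+C_1\omega(C_1\delta_k), \tag{14}$$

where the term $\sigma_1q_k^2$ is omitted for $k=0$.

For small $\varepsilon_1$, Lemmas 3.1 and 3.2 show that $d^k$ exists, $0<\|d^k\|\le C\delta_k$ and $q_k\le C$. Let $k\ge1$. By Lemma 5.1, $v^k$ is compatible with $(z^k,b_k)$ and $A_k=A+O(\delta_k)$. Thus

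$$G-\rho u^k(u^k)^T=W(v^k)+O(\delta_k). \tag{15}$$

For small $\varepsilon_1$, the left side of (15) is at least $(\gamma/2)I$, and $\|u^k\|\le\|A\|+1$. If $\rho\ge\bar\rho$, these two facts give $G\succeq(\rho+1/\rho)u^k(u^k)^T$. Lemma 5.2(ii) then yields

$$\Psi(\widetilde M_k)\le\Psi(M_k)\le\psi. \tag{16}$$

For $\rho=0$, (16) is trivial.

By (15), $B_k-W(v^k)=\widetilde M_k-G+O(\delta_k)$. Put $a_k=\|(\widetilde M_k-G)d^k\|/\|d^k\|$. Proposition 4.1 gives $q_k\le C(a_k+\omega(\delta_k))$. Since $\omega$ is bounded on $[0,1]$,

$$q_k^2\le C\big(a_k^2+\omega(\delta_k)\big). \tag{17}$$

On the segment from $z^k$ to $z^{k+1}$, Lemma 3.1(i) gives $\nabla^2_{zz}L(z,\lambda^{k+1})=H(z)+O(\delta_k)$, because only $\lambda^{k+1}_{\mathcal N}$ enters the Hessian. Integrating along the segment and using $A_k=A+O(\delta_k)$, we obtain

$$\|t^k-Gd^k\|\le C\omega(C\delta_k)\|d^k\|. \tag{18}$$

For small $\varepsilon_1$, Lemma 6.1 therefore applies to $(\widetilde M_k,d^k,t^k)$. Together with (16) and (17) it gives (14).

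It remains to consider $k=0$. If $\rho>0$, then $M_1=M_0$. If $\rho=0$, then (18) holds with $G=H$, and Lemma 6.1 applies directly. This proves the claim.

*Induction.* Put $K=C_1^2+\psi/\sigma_1$. By Assumption 3 and the monotonicity of $\omega$, we can choose $\varepsilon>0$ such that

$$\exp(2K)\varepsilon\le\varepsilon_1,\qquad C_1\sum_{j\ge0}\omega\big(C_1\exp(2K)2^{-j}\varepsilon\big)\le1. \tag{19}$$

We show that whenever iteration $k$ is reached,

$$\Psi(M_j)\le\psi\quad(j\le k),\qquad\sum_{j<k}q_j^2\le K. \tag{20}$$

This is clear for $k=0$. Assume (20). By (12), $\delta_j\le\exp(2K)2^{-j}\varepsilon\le\varepsilon_1$ for $j\le k$. If $\delta_j=0$, then $d^j=0$ by Lemma 3.1(i), so $j=k$ and the method stops at $z^*$. Otherwise (13) holds. Summing (14) over iterations $0,\dots,k$ and using (19) gives

$$\Psi(M_{k+1})+\sigma_1\sum_{j=1}^kq_j^2\le\Psi(M_0)+1\le\psi .$$

Since $\Psi>0$ and $q_0\le C_1$, (20) holds for $k+1$.

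This proves (i) and the first inequality in (2). The second follows from (12). If the run is infinite, the first inequality implies $q_k\to0$. □

## 7 Choice of the Parameter

The threshold $\bar\rho$ depends on the solution. The following restart rule uses only computed quantities.

Let $\rho_1,\rho_2,\dots$ be the sequence $1,2,\ 1,2,4,\ 1,2,4,8,\dots$, in which every power of two occurs infinitely often. Given $M_0\in\mathcal S(\kappa_0)$, the *restarted method* proceeds in stages $j=1,2,\dots$. Stage $j$ is a fresh run of Corrected QN-PSQP from the current point, with initial matrix $M_0$ and $\rho=\rho_j$. Count iterations from zero within the stage. The stage ends after iteration $k$, and passes $z^{k+1}$ to the next stage, if one of the following occurs:

- an update is due and $(t^k)^Td^k\le0$;
- $M_{k+1}\notin\mathcal S(j\kappa_0)$;
- $\sum_{i=1}^k\|d^i\|^2/\|d^{i-1}\|^2>j$.

**Proposition 7.1** *Let Assumptions 1, 2 and 3 hold. For every $\kappa_0\ge1$ there exist $\varepsilon,K>0$ and an integer $j^*$ with the following property. If $\|z^0-z^*\|\le\varepsilon$ and $M_0\in\mathcal S(\kappa_0)$, then the restarted method is well defined and has at most $j^*$ stages. Its iterates, numbered consecutively, satisfy (2), and it either stops at $z^*$ or converges Q-superlinearly to $z^*$.*

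**Proof.** We first bound the growth of the error in an arbitrary stage $j$. By Lemma 5.2(i), its subproblem matrices lie in $\mathcal S((1+\rho_j^2)j\kappa_0)$. Lemmas 3.1 and 3.2 give $\varepsilon_j$ and $C_j$ such that, when $\delta_k\le\varepsilon_j$, the step exists and

$$\delta_k/C_j\le\|d^k\|\le C_j\delta_k.$$

Suppose that iteration $k$ of the stage is performed and $0<\delta_i\le\varepsilon_j$ for $i\le k$. The third test did not end the stage earlier, so $\sum_{i\le k-2}q_i^2\le jC_j^4$. Each remaining ratio is at most $1+C_j$. Hence

$$\sum_{i\le k}q_i^2\le K_j:=jC_j^4+2(1+C_j)^2. \tag{21}$$

By (12) and induction on $k$, a stage that starts within $\exp(-2K_j)\varepsilon_j$ of $z^*$ is well defined and satisfies (21) throughout. It multiplies the error by at most $\exp(2K_j)$, and a zero step can occur only at $z^*$.

Next fix a power of two $\rho\ge\max\{1,\bar\rho\}$, and let $\varepsilon',K',\kappa'$ be the constants of Proposition 6.1. Reduce $\varepsilon'$, using (12), so that Lemmas 3.1 and 3.2 apply with a constant $C$ along every run started within $\varepsilon'$ of $z^*$. Such a run has $(t^k)^Td^k>0$ at every update, $M_k\in\mathcal S(\kappa')$, and

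$$\sum_i\|d^i\|^2/\|d^{i-1}\|^2\le C^4K'.$$

Choose $j^*\ge\max\{\kappa',C^4K'\}$ with $\rho_{j^*}=\rho$. If stage $j^*$ starts within $\varepsilon'$ of $z^*$, none of the tests ever ends it.

Finally put

$$K=K_1+\dots+K_{j^*},\qquad\varepsilon=\exp(-2K)\min\{\varepsilon',\varepsilon_1,\dots,\varepsilon_{j^*}\}.$$

Every stage $j\le j^*$ that occurs then starts within the required distance of $z^*$, so no later stage occurs. Summing (21) over the stages and applying (12) proves (2). □

## 8 Linear Complementarity Constraints

When $g$ and $F$ are affine, $\mathcal N$ is empty and $H(z)=\nabla^2f(z)$. A local minimizer is B-stationary because each branch is a polyhedron. Assumption 1 is then automatic, and Propositions 6.1 and 7.1 give the following result.

**Proposition 8.1** *Let $g$ and $F$ be affine, and let $z^*$ be a local minimizer of (1) at which Assumptions 2 and 3 hold. Let $M_0$ be any symmetric positive definite matrix. Then Corrected QN-PSQP with sufficiently large $\rho$, and also the restarted method, satisfy (2) from all starting points close enough to $z^*$.*

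This replaces the positive definiteness of $\nabla^2f(z^*)$ in [13, Proposition 7.1(iv)] by the piecewise SOSC, with no constraint qualification. In particular it applies to Example 4.1, where no fixed convex model gives superlinear steps from all nearby points.

## References

[1] J.F. Bonnans, Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Applied Mathematics and Optimization* 29 (1994) 161–186.

[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

[3] R.H. Byrd, R.A. Tapia and Y. Zhang, An SQP augmented Lagrangian BFGS algorithm for constrained optimization, *SIAM Journal on Optimization* 2 (1992) 210–241.

[4] G. Debreu, Definite and semidefinite quadratic forms, *Econometrica* 20 (1952) 295–300.

[5] F. Facchinei, A. Fischer and C. Kanzow, On the accurate identification of active constraints, *SIAM Journal on Optimization* 9 (1998) 14–32.

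[6] D. Fernández, A quasi-Newton strategy for the sSQP method for variational inequality and optimization problems, *Mathematical Programming* 137 (2013) 199–223.

[7] D. Fernández, A.F. Izmailov and M.V. Solodov, Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization, *SIAM Journal on Optimization* 20 (2010) 3312–3334.

[8] P.E. Gill, V. Kungurtsev and D.P. Robinson, A stabilized SQP method: superlinear convergence, *Mathematical Programming* 163 (2017) 369–410.

[9] M. Hall and M. Newman, Copositive and completely positive quadratic forms, *Proceedings of the Cambridge Philosophical Society* 59 (1963) 329–339.

[10] S.P. Han, Dual variable metric algorithms for constrained optimization, *SIAM Journal on Control and Optimization* 15 (1977) 546–565.

[11] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

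[12] A.F. Izmailov and M.V. Solodov, An active-set Newton method for mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 19 (2008) 1003–1027.

[13] H. Jiang and D. Ralph, Extension of quasi-Newton methods to mathematical programs with complementarity constraints, *Computational Optimization and Applications* 25 (2003) 123–150.

[14] Q. Jin and A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, *Mathematical Programming* 200 (2023) 425–473.

[15] Q. Jin and H. Yu, Global complexity of quasi-Newton method for linear equality constrained problem, arXiv:2612.40203.

[16] Z.-Q. Luo, J.S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, 1996.

[17] A. Nurkanović, Local convergence results for sequential quadratic programming with complementarity constraints, arXiv:2604.18192.

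[18] M.J.D. Powell, The convergence of variable metric methods for nonlinearly constrained optimization calculations, in *Nonlinear Programming 3*, Academic Press, 1978, 27–63.

[19] D. Ralph, Sequential quadratic programming for mathematical programs with linear complementarity constraints, in *CTAC95 Computational Techniques and Applications*, World Scientific, 1996.

[20] K. Ritter, Local and superlinear convergence of a class of variable metric methods, *Computing* 23 (1979) 287–297.

[21] A. Rodomanov and Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, *Mathematical Programming* 194 (2022) 159–190.

[22] M.E. Sarabi, Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization, arXiv:2007.06187.

[23] R. Tapia, On secant updates for use in general constrained optimization, *Mathematics of Computation* 51 (1988) 181–202.

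## 9 Appendix: Proofs of Lemmas 3.1 and 6.1

**Proof of Lemma 3.1:** There are finitely many branches, so we may fix $b$. Let $Y\subset\Re^p$ be the subspace of vectors supported in $\mathcal N\cap\mathcal I$, and put

$$r(z)=(c(z)-c'(z)e)_{\mathcal I}.$$

Then $r(z)\in Y$ and $r(z)=O(\|e\|^2)$.

*Feasibility.* We first show that $Y$ is contained in the polyhedral cone $\{Ah-v:h\in\Re^{n+m},\ v\in V_b\}$. If not, separation gives $\mu=\mu_{\mathcal I}$ with $A^T\mu=0$, $\mu_i\ge0$ on $\mathcal I_b^0$, and $\mu_{\mathcal N}\ne0$. Then $\lambda^b+\alpha\mu\in\Lambda_b$ for small $\alpha>0$, which contradicts Assumption 1.

Write each coordinate unit vector of $Y$, and its negative, as $Ah^j-v^j$ with $v^j\in V_b$. The vectors $c'(z)_{\mathcal I}h^j-v^j$ lie in $Y$, because the affine rows of $c'$ are constant. They tend to the signed unit vectors as $z\to z^*$. For small $\varepsilon$ their convex hull therefore contains a fixed ball of $Y$ about the origin.

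Taking nonnegative combinations, we find $h=O(\|e\|^2)$ and $v\in V_b$ with $c'(z)_{\mathcal I}h-v=-r(z)$. If $Y=\{0\}$, take $h=0$ and $v=0$. Put $\bar d=h-e$ and $\bar s=c(z)+c'(z)\bar d$. Then $\bar s_{\mathcal I}=v$, and the other components of $\bar s$ are positive for small $\varepsilon$. Thus $\bar d=O(\|e\|)$ is feasible for (3) and $(\lambda^b)^T\bar s=0$. In particular, (3) has a unique solution $d$.

*Part (i).* Optimality of $d$ gives

$$0\le(\nabla f(z)+Bd)^T(\bar d-d)=(\nabla_zL(z,\lambda^b)+Bd)^T(\bar d-d)+(\lambda^b)^T(\bar s-s).$$

The last term is nonpositive because $\lambda^b\in Q_b^*$ and $s\in Q_b$. Hence

$$\|d-\bar d\|\le\kappa\|\nabla_zL(z,\lambda^b)+B\bar d\|=O(\|e\|),$$

and $d=O(\|e\|)$. For small $\varepsilon$ we then have $s_i>0$ outside $\mathcal I$, so $\lambda^+=\lambda^+_{\mathcal I}$.

Hoffman's theorem [11] bounds the distance to the solution set of a consistent linear system by a constant times the residual. The only condition defining $\Lambda_b$ that $\lambda^+$ can violate is $\nabla_zL(z^*,\lambda)=0$. Put $D=\operatorname{dist}(\lambda^+,\Lambda_b)$. Using $\nabla_zL(z,\lambda^+)=-Bd$, we obtain

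$$D\le C\|\nabla_zL(z^*,\lambda^+)\|\le C\|e\|(1+\|\lambda^+_{\mathcal N}\|)\le C\|e\|(1+\|\lambda^*_{\mathcal N}\|+D).$$

For small $\varepsilon$ this gives $D=O(\|e\|)$, which proves (i). It also gives

$$\nabla_zL(z^*,\lambda^+)=O(\|e\|). \tag{22}$$

*Part (ii).* Let $S\subset\mathcal I$ be the support of $\lambda^+$. By (22), the closed cone $\{A^T\lambda:\lambda\in Q_b^*,\ \lambda=\lambda_S\}$ is within distance $O(\varepsilon)$ of $\nabla f(z^*)$. There are only finitely many such cones, so for small $\varepsilon$ this one contains $\nabla f(z^*)$. Thus some $\lambda^\dagger\in\Lambda_b$ is supported in $S$, and $(\lambda^\dagger)^Ts=0$ by (4).

By Assumption 1, $\lambda^b-\lambda^\dagger$ is supported on affine active constraints. For these constraints $s_i=(Ae^+)_i$. Therefore

$$(\lambda^b)^Ts=(\lambda^b-\lambda^\dagger)^TAe^+=0.$$

Each term $\lambda_i^bs_i$ is nonnegative, so each vanishes. Since $s\in Q_b$, this proves (ii).

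*Part (iii).* Let $\mu=\lambda^+-\lambda^b$. Then $\mu=\mu_{\mathcal I}$, $\mu^Ts=0$ and $\mu_{\mathcal N}=O(\|e\|)$. By (4), $\nabla_zL(z,\lambda^b)+Bd=c'(z)^T\mu$. Since $c'(z)_{\mathcal I}e^+=s_{\mathcal I}-r(z)$ and $r(z)\in Y$,

$$(e^+)^T\big(\nabla_zL(z,\lambda^b)+Bd\big)=-\mu^Tr(z)=O(\|e\|^3).$$

Part (iii) now follows from $\|\nabla_zL(z,\lambda^b)-He\|\le\omega(\|e\|)\|e\|$. □

**Proof of Lemma 6.1:** The updates commute with the change of variables

$$M\mapsto G^{-1/2}MG^{-1/2},\qquad d\mapsto G^{1/2}d,\qquad t\mapsto G^{-1/2}t,$$

and they are unchanged by a common scaling of $d$ and $t$. At the cost of changing the constants, we may therefore assume $G=I$ and $\|d\|=1$. Since $\Psi$ is convex, it suffices to treat $\phi=0$ and $\phi=1$.

First let $t=d$. The BFGS update $M_+$ satisfies

$$M_+=M-\frac{Mdd^TM}{d^TMd}+dd^T,\qquad M_+^{-1}=(I-dd^T)M^{-1}(I-dd^T)+dd^T.$$

Taking traces and using $d^TM^{-1}d\ge1/(d^TMd)$, we obtain

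$$\Psi(M)-\Psi(M_+)=\frac{\|Md\|^2}{d^TMd}+d^TM^{-1}d-2\ge\frac{\|Md-d\|^2}{d^TMd}.$$

For DFP the roles of $M$ and $M^{-1}$ are exchanged, so the decrease is at least $\|M^{-1}(Md-d)\|^2/(d^TM^{-1}d)$. On the compact set $\{M:\Psi(M)\le\psi\}$, both bounds are at least $\sigma\|Md-d\|^2$ for some $\sigma>0$.

Now consider the compact set of triples $(M,d,t)$ with $\Psi(M)\le\psi$, $\|d\|=1$ and $\|t-d\|\le1/2$. On it $t^Td\ge1/2$, so both updates are positive definite and $\Psi(U_\phi(M,d,t))$ is smooth near this set. Its derivative with respect to $t$ is therefore bounded there. Replacing $t=d$ by a general $t$ changes its value by at most $C\|t-d\|$, which completes the proof. □
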